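# Parallel-Correctness Transfer for Conjunctive Queries over Naturally Ordered Semirings

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel-correctness transfers from one query to another if every data distribution that allows the first to be evaluated without communication also allows this for the second. For conjunctive queries under set semantics, Ameloot, Geck, Ketsman, Neven and Schwentick proved that deciding transfer is $\Pi_3^P$-complete. We extend their theorem to databases annotated in a naturally ordered commutative semiring. For every finite such semiring, transfer is $\Pi_3^P$-complete if $1+1=1$ and EXPTIME-complete otherwise. Under bag semantics it is EXPTIME-complete, matching the known upper bound, and PSPACE-complete for every fixed arity bound of at least three. It is $\Pi_3^P$-complete for the tropical semiring and NP-complete for Boolean provenance polynomials. We also show that, under set semantics, transfer between acyclic queries is $\Pi_2^P$-complete, already for unary relations.

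## 1 Introduction

Moving data between servers is expensive. Algorithms such as Hypercube [1, 4] therefore move it only once: they distribute the facts, run the query on every server, and combine the local answers. If a second query follows, one would like to leave the data where it is.

Ameloot, Geck, Ketsman, Neven and Schwentick [2] formalized when this is possible. A query is *parallel-correct* under a distribution policy if the combined local answers always equal the global answer. Parallel-correctness *transfers* from $Q$ to $Q'$ if every policy that is correct for $Q$ is correct for $Q'$. They characterized transfer for conjunctive queries through minimal valuations and proved it $\Pi_3^P$-complete (see also the journal version [3]). Geck et al. [8] studied parallel-correctness in the presence of union and negation.

These results combine local answers by set union. Often, however, local counts must be added, or the cheapest local answer selected. Ketsman, Neven and Vandevoort [10] treated the first case, bag semantics. They showed that the facts of each valuation must then meet at exactly one server, characterized transfer by propagating this constraint, and obtained an EXPTIME upper bound. We know of no earlier matching lower bound. Their tight bounds for transfer concern a modified model with ordered servers.

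In this paper, we study transfer for databases annotated in an arbitrary naturally ordered commutative semiring $K$ [9]. Set and bag semantics are two special cases. A comparable classification of semirings, for query containment, is due to Kostylev, Reutter and Salamon [11]. We give one characterization of transfer for all these semirings and find three regimes.

* If $1+1\ne1$, transfer is EXPTIME-hard, and PSPACE-hard for relations of arity at most three. Both bounds are tight if $K$ is finite or has characteristic zero. This settles the complexity under bag semantics.
* If $1+1=1$ and $K$ satisfies one of an explicit sequence of inequalities, transfer is $\Pi_3^P$-hard. This applies to all finite semirings with $1+1=1$ and to the tropical semiring, and for these the bound is tight. The Boolean semiring gives back the theorem of [2], with hardness already for Boolean queries of arity three.
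* In all remaining cases, transfer is NP-complete.

Finally, we return to set semantics, where [2] left open the complexity of transfer for acyclic queries of bounded arity. We show that it is $\Pi_2^P$-complete. Bienvenu, Figueira and Lafourcade [5] observed a similar drop by one level of the polynomial hierarchy for the related problem of fact relevance.

**Outline.** Section 2 fixes notation. Section 3 characterizes parallel-correctness. Section 4 characterizes transfer and states the main theorem. Section 5 treats acyclic queries, and Section 6 concludes. The complete proofs of the complexity bounds are in the appendix.

## 2 Definitions

**Semirings.** Throughout, *semiring* means a commutative semiring $(K,+,\cdot,0,1)$ with $0\neq1$ that is *naturally ordered*: the relation $a\le b$, defined by $a+c=b$ for some $c$, is antisymmetric. Both operations are monotone for $\le$.

We call $K$ *idempotent* if $1+1=1$. In that case $a\le b$ is equivalent to $a+b=b$, and sums are least upper bounds. We say that $K$ has *characteristic zero* if $0,1,1+1,\dots$ are pairwise distinct. For polynomials $p,q$ with coefficients in $\mathbb N$, we write $p\equiv q$ or $p\preceq q$ if $p=q$ or $p\le q$, respectively, holds under every assignment of values from $K$.

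Our running examples are the Boolean semiring $\mathbb B$ (sets), $\mathbb N$ (bags), the tropical semiring $\mathbb T=(\mathbb N\cup\{\infty\},\min,+,\infty,0)$, and the semiring $\mathbb B[X]$ of Boolean provenance polynomials in infinitely many indeterminates.

**Queries and instances.** We fix a countably infinite set $\mathbf{dom}$ of values. A schema is a finite set of relation names with positive arities. A *$K$-instance* $I$ maps facts to $K$ and is nonzero on finitely many facts.

A *conjunctive query* (CQ) $Q$ consists of a head atom $\mathit{head}_Q$ and a nonempty finite set $\mathit{body}_Q$ of atoms. There are no constants, and all head variables occur in the body. The query is *full* if all its variables occur in the head, and *Boolean* if none does.

A *valuation* $V$ maps the variables of $Q$ to $\mathbf{dom}$. We call $V(\mathit{body}_Q)$ the *support* of $V$, and also a support of $Q$. We write $W<V$ if $W$ and $V$ agree on the head and the support of $W$ is properly contained in that of $V$. A valuation $V$ is *minimal* if there is no $W<V$.

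Viewing facts as indeterminates, we associate with $V$ the monomial $m_V=\prod_{A\in\mathit{body}_Q}V(A)$. The result of $Q$ on $I$ assigns to each head fact $h$ the value
$$Q(I)(h)=\sum_{V:\;V(\mathit{head}_Q)=h}m_V(I).$$

**Networks and policies.** As in [2], a *network* is a nonempty finite set of nodes, and a *distribution policy* $P$ maps each fact over the schema to a set of nodes. The local instance $I_\kappa$ equals $I$ on the facts $f$ with $\kappa\in P(f)$ and is $0$ elsewhere. For a set $J$ of facts, $n_P(J)$ denotes the number of nodes that receive all of $J$.

## 3 Parallel-Correctness

**Definition 3.1.** A CQ $Q$ is *parallel-correct under $P$ over $K$* if $Q(I)=\sum_\kappa Q(I_\kappa)$ for every $K$-instance $I$.

We show that this is a condition on each support separately. For a finite set $J$ of facts and a head fact $h$, let $p_{J,h}$ be the sum of the $m_V$ over all $V$ with support $J$ and head $h$. Let $q_{J,h}=\sum_{S\subsetneq J}p_{S,h}$.

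**Definition 3.2.** A support $J$ of $Q$ is

* *required* if $p_{J,h}+q_{J,h}\not\equiv q_{J,h}$ for some $h$;
* *exact* if $2p_{J,h}+q_{J,h}\not\equiv p_{J,h}+q_{J,h}$ for some $h$.

Intuitively, a required support must not be lost, and an exact support must not be counted twice. Exact supports are required, since $p+q\equiv q$ implies $2p+q\equiv p+q$. Both properties are invariant under injective renamings of values.

**Lemma 3.3.** A CQ $Q$ is parallel-correct under $P$ over $K$ if and only if the following holds:

> **(S1)** $n_P(J)\ge1$ for every required support $J$ of $Q$, and $n_P(J)\le 1$ for every exact support $J$ of $Q$.

*Proof.* Fix $h$ and omit $h$ and $P$ from the notation. Correctness at $h$ on all instances that vanish outside a finite set $J$ is the identity
$$\sum_{S\subseteq J}n(S)\,p_S\equiv\sum_{S\subseteq J}p_S.\tag{1}$$
We show that (1) holds for all $J$ if and only if, for all $J$,
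$$n(J)\,p_J+q_J\equiv p_J+q_J.\tag{2}$$

Let $\mathcal D$ be a finite family of finite sets that is closed under subsets and whose members satisfy (2). We claim that $\sum_{S\in\mathcal D}n(S)p_S\equiv\sum_{S\in\mathcal D}p_S$. This is trivial for empty $\mathcal D$. Otherwise, let $J$ be maximal in $\mathcal D$ and write $\sum_{S\in\mathcal D\setminus\{J\}}p_S=q_J+r$. By induction and (2),
$$\sum_{S\in\mathcal D}n(S)p_S\equiv n(J)p_J+q_J+r\equiv p_J+q_J+r,$$
which proves the claim.

Thus (2) for all sets implies (1) for all sets. Conversely, (1) for all sets implies (2) by induction on $|J|$: the claim, applied to the proper subsets of $J$, turns (1) into (2).

It remains to determine when (2) holds for all $h$. For $n(J)=1$ it always does. For $n(J)=0$ it says that $J$ is not required. For $n=n(J)\ge2$ it says that $J$ is not exact. Indeed, $2p+q\equiv p+q$ yields $np+q\equiv p+q$ by induction, and the converse follows from $p+q\preceq2p+q\preceq np+q$ and antisymmetry. ∎

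**Lemma 3.4.**

(a) The support of a minimal valuation is required.

(b) All supports of $Q$ are exact if $K$ has characteristic zero, or if $Q$ is full and $K$ is not idempotent.

(c) If $K$ is idempotent, no support is exact. Moreover, $J$ is then required if and only if some $V$ with support $J$ satisfies $m_V\not\preceq\sum_{W<V}m_W$.

*Proof.* Let $V$ have support $J$ and head $h$. Assigning $1$ to all facts turns $p_{J,h}$ and $q_{J,h}$ into sums of $c\ge1$ and $e\ge0$ ones. In (a), $e=0$, and a nonempty sum of ones is nonzero by antisymmetry. In (b), the sums of $2c+e$ and of $c+e$ ones differ, where for full $Q$ we use that $c=1$ and $e=0$. In (c), we have $2p\equiv p$, and $p+q\equiv q$ holds exactly if $m\preceq q$ for each monomial $m$ of $p$. ∎

Over $\mathbb B$, $W<V$ implies $m_V\preceq m_W$. The required supports are therefore those of the minimal valuations, and (S1) is condition (C1) of [2]. Over $\mathbb N$, (S1) is the exactly-one-node condition of [10].

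**Example 3.5.** Let $f=R(a)$ and $g=R(b)$ with $a\neq b$, and let $J=\{f,g\}$. For $H()\leftarrow R(x),R(y)$ we get $p=2fg$ and $q=f^2+g^2$. So $J$ is exact over $\mathbb N$, required but not exact over $\mathbb B[X]$, and not required over $\mathbb B$ or $\mathbb T$. For $H(x)\leftarrow R(x),R(y)$ and $h=H(a)$ we get $p=fg$ and $q=f^2$. Now $J$ is required over $\mathbb T$, as $g$ may be cheaper than $f$, but it is still not required over $\mathbb B$. ∎

## 4 Transferability

**Definition 4.1.** Let $Q,Q'$ be CQs over the same input schema. Parallel-correctness *transfers from $Q$ to $Q'$ over $K$* if every policy that makes $Q$ parallel-correct over $K$ does the same for $Q'$.

We do not insist on equal head arities. In all our reductions they are equal or can be made so by repeating a head variable.

Exact supports create constraints that are absent under set semantics. Consider $H(x,y)\leftarrow R(x),R(y)$ over $\mathbb N$. Only one node may hold $R(a)$, so the supports $\{R(a),R(b)\}$ and $\{R(a),R(c)\}$ end up on the same node. This propagation is the idea behind the characterization in [10]. We use it in the following abstract form.

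Let $\mathcal E\subseteq\mathcal R$ be families of subsets of a finite set $T$.

* A *placement* for $(\mathcal R,\mathcal E)$ is a finite list of subsets of $T$, called *blocks*, such that each member of $\mathcal R$ is contained in at least one block and each member of $\mathcal E$ in at most one.
* A set is *forced* if every placement has a block containing it.
* The *derivable* sets form the least family that includes $\mathcal R$ and is closed under the following *merge rule*: if $F_1,F_2$ are derivable and some member of $\mathcal E$ is a subset of $F_1\cap F_2$, then $F_1\cup F_2$ is derivable.

When $\mathcal E=\mathcal R$, we name only $\mathcal R$.

**Lemma 4.2.** Every derivable set is forced. A placement with derivable blocks can be computed in time polynomial in $|T|+|\mathcal R|$. Consequently, a set is forced if and only if it is contained in a derivable set, if and only if it is contained in a block of this placement.

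*Proof.* In an application of the merge rule, a block containing $F_1$ and a block containing $F_2$ share a member of $\mathcal E$. They are therefore the same block, and the first statement follows by induction. For the second, start with the list of members of $\mathcal R$. While two entries share a member of $\mathcal E$, replace them by their union. Each step shortens the list, and the final list is a placement. ∎

A policy is defined on infinitely many facts, so we need a finite abstraction. Order $\mathbf{dom}$ like the natural numbers and let $C\subseteq\mathbf{dom}$ be finite. The *$C$-type* $\tau(f)$ of a fact records its relation name, its entries from $C$ with their positions, and the order and equality relations among its other entries. A fact over $C$ is the only one of its type, and we identify it with that type.

Let $T_C$ be the finite set of $C$-types. Given $Q$, let $\mathcal R_C$ and $\mathcal E_C$ consist of the sets $\tau(J)$ for the required and the exact supports $J$ of $Q$, respectively.

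**Lemma 4.3.** Parallel-correctness transfers from $Q$ to $Q'$ over $K$ if and only if the following holds:

> **(S2)** For every support $J'$ of $Q'$, with $C$ the set of values in $J'$:
> (i) if $J'$ is required for $Q'$, it is forced for $(\mathcal R_C,\mathcal E_C)$;
> (ii) if $J'$ is exact for $Q'$, it contains an exact support of $Q$.

*Proof.* (if) Let $Q$ be parallel-correct under $P$. We verify (S1) for $Q'$. An exact $J'$ contains an exact support $J$ of $Q$, so $n_P(J')\le n_P(J)\le1$.

Now let $J'$ be required. For each $k\geq 1$ up to the maximal arity, we colour the $k$-element subsets $Y$ of $\mathbf{dom}\setminus C$. The colour of $Y$ lists, for each type with $k$ distinct values outside $C$, the set $P(f)$ for the unique fact $f$ of that type whose values outside $C$ are $Y$. There are finitely many colours. Applying Ramsey's theorem [12] for each $k$ in turn gives an infinite $D\subseteq\mathbf{dom}\setminus C$ such that, for facts over $C\cup D$, the set $P(f)$ depends only on $\tau(f)$.

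Let $N_\kappa$ be the set of types of those facts over $C\cup D$ that are sent to $\kappa$. Every support $J$ of $Q$ can be renamed injectively into $C\cup D$ without changing any type, and the renamed support meets at $\kappa$ exactly if $\tau(J)\subseteq N_\kappa$. By (S1), the sets $N_\kappa$ form a placement. By (i), one of them contains $J'$, so $n_P(J')\ge1$.

(only-if) Suppose (i) fails, and take a placement in which no block contains $J'$. Use one node per block, and send $f$ to the nodes whose block contains $\tau(f)$. Then (S1) holds for $Q$, but $n_P(J')=0$.

Suppose (ii) fails. Send all facts to one node, and just the facts of $J'$ to a second node. Then (S1) holds for $Q$, but $n_P(J')=2$. ∎

Two special cases have simpler forms. The first extends condition (C2) of [2].

**Corollary 4.4.** If $K$ is idempotent, transfer holds if and only if every required support of $Q'$ is contained in a required support of $Q$.

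*Proof.* There are no exact supports, so the derivable sets are the members of $\mathcal R_C$. Furthermore, $J'\subseteq\tau(J)$ is equivalent to $J'\subseteq J$. ∎

**Lemma 4.5.** Suppose all supports of $Q$ and $Q'$ are exact. Regard the variables of $Q'$ as a set $C$ of distinct values and its body as a set $B$ of facts. Let $\mathcal S$ be the family of supports of $Q$ over $C$. Then transfer holds if and only if:

> **(S3)** $B$ contains a member of $\mathcal S$ and is forced for $\mathcal S$.

*Proof.* (if) Let $Q$ be parallel-correct under $P$, and let $V':C\to\mathbf{dom}$ be a valuation for $Q'$. Let $N_\kappa$ consist of the facts $f$ over $C$ with $\kappa\in P(V'(f))$. For $S\in\mathcal S$, the set $V'(S)$ is a support of $Q$ and meets at exactly one node. So the $N_\kappa$ form a placement. By (S3), exactly one of them contains $B$, that is, $n_P(V'(B))=1$.

(only-if) The first part of (S3) follows from (S2)(ii). Suppose some placement has no block containing $B$. Choose $\pi:\mathbf{dom}\to C$ fixing $C$ pointwise, use one node per block, and send $f$ to the nodes whose block contains $\pi(f)$. Every support $J$ of $Q$ has $\pi(J)\in\mathcal S$ and hence $n_P(J)=1$. But $n_P(B)=0$. ∎

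We can now turn to the complexity of the following problem, for fixed $K$.

> **PC-TRANS($K$)**
> **Input:** CQs $Q$ and $Q'$
> **Question:** Does parallel-correctness transfer from $Q$ to $Q'$ over $K$?

We call an idempotent semiring *reducing* if, for some $d$, it satisfies
$$x_1x_2\cdots x_d\;\preceq\sum_{g:[d]\to[d]\text{ not surjective}}x_{g(1)}x_{g(2)}\cdots x_{g(d)},\tag{$A_d$}$$
where $[d]=\{1,\dots,d\}$. The inequality $(A_1)$ never holds. The inequality $(A_2)$ reads $x_1x_2\preceq x_1^2+x_2^2$ and holds whenever $\le$ is total, in particular in $\mathbb B$ and $\mathbb T$. In contrast, $\mathbb B[X]$ is not reducing, as one sees by substituting distinct indeterminates.

**Theorem 4.6.** Let $K$ be a naturally ordered commutative semiring.

(a) If $K$ is idempotent and not reducing, PC-TRANS($K$) is NP-complete.

(b) If $K$ is idempotent and satisfies $(A_d)$, PC-TRANS($K$) is $\Pi_3^P$-hard, even for Boolean CQs over relations of arity at most $\max(3,\lceil\log_2d\rceil)$. It is in $\Pi_3^P$ if, in addition, $K$ is finite or $K=\mathbb T$.

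(c) If $K$ is not idempotent, PC-TRANS($K$) is EXPTIME-hard, and PSPACE-hard over relations of arity at most three, in both cases even for full CQs. If, in addition, $K$ is finite or has characteristic zero, it is in EXPTIME, and in PSPACE for every fixed arity bound.

*Proof (idea).* The upper bounds come from the characterizations above.

For the lower bound in (b), it is not enough to exhibit a smaller valuation, as Example 3.5 shows. We encode a circuit so that every computation uses each truth-table fact exactly once. The relevant monomials then differ only in $d$ factors, and $(A_d)$ applies to those.

For (c), the difficulty is that a CQ cannot forbid unintended valuations, and these could trigger unwanted merges. We isolate them by recording in each support both the satisfied and the violated clauses of a formula. The merge rule can then simulate alternating computations.

The complete proof is in Appendix B. ∎

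**Corollary 4.7.** For a finite naturally ordered commutative semiring $K$, PC-TRANS($K$) is $\Pi_3^P$-complete if $1+1=1$, and EXPTIME-complete otherwise.

*Proof.* Let $d=|K|+1$. Under any assignment, $x_i$ and $x_j$ get the same value for some $i\neq j$. The map that sends $j$ to $i$ and fixes everything else is not surjective, and its term in $(A_d)$ has the same value as the left-hand side. Hence finite idempotent semirings are reducing. ∎

**Corollary 4.8.** Under bag semantics, transfer for CQs is EXPTIME-complete. For every fixed arity bound $r\ge3$ it is PSPACE-complete.

**Remark 4.9.** In later work such as [8, 10], a policy carries its own universe of values, and correctness refers only to instances over that universe. Corollary 4.8 holds under this convention too. In the proof of Lemma 4.5, one lets $V'$ map into the universe and restricts the counterexample policies to $C$. Thus (S3) characterizes bag transfer under both conventions. ∎

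## 5 Acyclic Queries

We now take $K=\mathbb B$ and use the standard notion of acyclicity, as in [2]. We need two facts. A CQ over unary relations is acyclic. For acyclic $Q$, one can test in polynomial time whether a given fact belongs to $Q(I)$ [14].

**Theorem 5.1.** PC-TRANS($\mathbb B$) restricted to acyclic $Q$ is $\Pi_2^P$-complete. Hardness holds even if both bodies use only unary relations, so that both queries are acyclic.

The proof is in Appendix C.

**Remark 5.2.** The question in [2] was raised in connection with an NP-complete special case, transfer from strongly minimal queries (those whose valuations are all minimal). Full queries are strongly minimal. Proposition B.4 therefore shows that this case also stays NP-hard when both queries are acyclic and all relations are unary. ∎

## 6 Conclusions

The $\Pi_3^P$-completeness of transfer is one side of a dichotomy for finite naturally ordered commutative semirings. The dividing line is whether duplicate answers are visible. When they are, as under bag semantics, transfer is EXPTIME-hard and hence unconditionally not solvable in polynomial time.

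The lower bounds of Theorem 4.6 cover all naturally ordered commutative semirings. For infinite semirings in cases (b) and (c), we have proved upper bounds only for $\mathbb T$ and for characteristic zero. We also leave open the exact complexity of bag transfer for arity at most two and for a fixed schema.

## References

[1] F. N. Afrati, J. D. Ullman. Optimizing joins in a map-reduce environment. *EDBT*, 2010.

[2] T. J. Ameloot, G. Geck, B. Ketsman, F. Neven, T. Schwentick. Parallel-correctness and transferability for conjunctive queries. arXiv:1412.4030; *PODS*, 2015.

[3] T. J. Ameloot, G. Geck, B. Ketsman, F. Neven, T. Schwentick. Parallel-correctness and transferability for conjunctive queries. *J. ACM* 64(5), 2017.

[4] P. Beame, P. Koutris, D. Suciu. Skew in parallel query processing. *PODS*, 2014.

[5] M. Bienvenu, D. Figueira, P. Lafourcade. How hard is it to decide if a fact is relevant to a query? arXiv:2604.22422; *KR*, 2026.

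[6] A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.

[7] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] G. Geck, B. Ketsman, F. Neven, T. Schwentick. Parallel-correctness and containment for conjunctive queries with union and negation. arXiv:1512.06246; *ICDT*, 2016.

[9] T. J. Green, G. Karvounarakis, V. Tannen. Provenance semirings. *PODS*, 2007.

[10] B. Ketsman, F. Neven, B. Vandevoort. Parallel-correctness and transferability for conjunctive queries under bag semantics. *ICDT*, 2018; *ACM Trans. Comput. Logic* 26(2), 2025.

[11] E. V. Kostylev, J. L. Reutter, A. Z. Salamon. Classification of annotation semirings over containment of conjunctive queries. *ACM Trans. Database Syst.* 39(1), 2014.

[12] F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.* 30, 1930.

[13] L. J. Stockmeyer. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3(1), 1976.

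[14] M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 1981.

# Appendix

## A Preliminaries

All reductions are polynomial-time many-one reductions. We use the following standard facts.

* Set Splitting is NP-complete [7]. It asks whether the elements of given nonempty finite sets $S_1,\dots,S_k$ can be 2-coloured so that each set contains both colours.
* Truth of quantified Boolean formulas is PSPACE-complete. It is $\Pi_3^P$-complete for the prefix $\forall\mathbf x\exists\mathbf y\forall\mathbf z$, and $\Pi_2^P$-complete for the prefix $\forall\mathbf x\exists\mathbf y$ with a CNF matrix [13].
* EXPTIME equals alternating polynomial space [6].
* Given a polynomial-time test on bit strings and a length in unary, the Cook–Levin construction yields in polynomial time a 3-CNF formula with auxiliary variables whose satisfying assignments project onto exactly the accepted strings of that length [7].

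For a bit string $\mathbf b=b_1\cdots b_\ell$, we write $w_{\mathbf b}$ for the tuple of variables $(w_{b_1},\dots,w_{b_\ell})$.

## B Proofs for Section 4: Transferability

Theorem 4.6(a) follows from Propositions B.1 and B.4, part (b) from B.2 and B.5, and part (c) from B.3, B.7 and B.8.

### Upper bounds

By invariance under renaming, valuations for $Q'$ need only range over a fixed set with one value per variable of $Q'$. Valuations for $Q$ need only range over the set $C$ of values so used, together with one further value per variable of $Q$. The latter renaming can be chosen to preserve $C$-types. All valuations below therefore have polynomial size.

**Proposition B.1.** If $K$ is idempotent and not reducing, all supports of all CQs are required, and PC-TRANS($K$) is in NP.

*Proof.* Suppose the support $J$ of $V$ is not required, so that $m_V\preceq\sum_{W<V}m_W$. Let $A_1,\dots,A_d$ be the body atoms. Substitute for each $f\in J$ the sum of those $x_i$ with $V(A_i)=f$.

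The expansion of $m_V$ contains $x_1\cdots x_d$. Each $m_W$ has degree $d$ and misses a fact of $J$, so it expands into monomials of degree $d$ that all miss some $x_i$. By idempotence we obtain $(A_d)$, a contradiction.

By Corollary 4.4, transfer now means that each support of $Q'$ is contained in a support of $Q$. This is equivalent to the existence of a map $\rho$ from the variables of $Q$ to those of $Q'$ with
$$\mathit{body}_{Q'}\subseteq\rho(\mathit{body}_Q).\tag{3}$$
Indeed, given $\rho$, the support of $V'\circ\rho$ contains that of $V'$. Conversely, let $V'$ be injective and let the support of $V$ contain that of $V'$. Then $\rho$ is obtained by composing $V$ with any extension of $(V')^{-1}$. Condition (3) can be tested in NP. ∎

**Proposition B.2.** If $K$ is finite and idempotent, or $K=\mathbb T$, then PC-TRANS($K$) is in $\Pi_3^P$.

*Proof.* By Corollary 4.4, we must check that every support of $Q'$ either is not required or is contained in some required support of $Q$. This is a $\Pi_3^P$ condition provided that being required is in $\Sigma_2^P$. By Lemma 3.4(c), $J$ is required exactly if there are $V$ with support $J$ and $\alpha:J\to K$ such that
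$$m_V(\alpha)\not\le\sum_{W<V}m_W(\alpha).\tag{4}$$

For finite $K$, the sum equals a subsum of at most $|K|$ terms and is at least as large as every subsum. So we guess $V$ and $\alpha$, and verify (4) universally for all subsums of at most $|K|$ terms.

For $\mathbb T$, let $e_V(f)$ be the exponent of $f$ in $m_V$. In ordinary arithmetic, (4) says that $\alpha\in\mathbb N^J$ and
$$\sum_{f\in J}(e_W(f)-e_V(f))\,\alpha(f)\ge1\quad\text{for all }W<V.$$
Together with $\alpha\ge0$, these inequalities define a polyhedron that has a vertex if it is nonempty. By Cramer's rule, the coordinates of a vertex have numerators and a common positive denominator of polynomial bit length. Multiplying by that denominator gives an integer solution of polynomial length. So we guess $V$ and $\alpha$, and verify the inequalities universally. ∎

**Proposition B.3.** If $K$ is finite or has characteristic zero, PC-TRANS($K$) is in EXPTIME, and in PSPACE for every fixed arity bound.

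*Proof.* Whether a support is required or exact can be decided in polynomial space. For finite $K$, we cycle through all heads, assignments and valuations. In characteristic zero, Lemma 3.4(b) gives the answer. Hence we can enumerate the supports $J'$ and check (S2)(ii) in polynomial space.

It remains to check (S2)(i). With $s$ relation names of arity at most $r$, we have $|T_C|\le s(|C|+r)^r$. So $T_C$, $\mathcal R_C$ and $\mathcal E_C$ can be listed in exponential time, and Lemma 4.2 gives the EXPTIME bound.

For fixed $r$, the set $T_C$ has polynomial size, and membership in $\mathcal R_C$ and $\mathcal E_C$ can be decided in polynomial space. A merge whose result equals one of its arguments is superfluous. Thus $F$ is derivable if and only if $F\in\mathcal R_C$, or $F$ is the union of two derivable *proper* subsets whose intersection contains a member of $\mathcal E_C$. This recursion has depth at most $|T_C|$ and uses polynomial space per level. We run it on all $F$ with $J'\subseteq F\subseteq T_C$. ∎

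### Lower bounds for idempotent semirings

**Proposition B.4.** For idempotent $K$, PC-TRANS($K$) is NP-hard, even for full CQs over unary relations.

*Proof.* Given a Set Splitting instance $S_1,\dots,S_k$, let $Q$ have the atoms $R_j(v)$ for $v\in S_j$, and let $Q'$ have the atoms $R_j(w_0),R_j(w_1)$, for all $j$. Make both queries full. All valuations are then minimal, so all supports are required, and transfer is equivalent to (3). A map $\rho$ satisfying (3) is precisely a splitting 2-colouring. ∎

**Proposition B.5.** If $K$ is idempotent and satisfies $(A_d)$, then PC-TRANS($K$) is $\Pi_3^P$-hard for Boolean CQs of arity at most $\max(3,\lceil\log_2d\rceil)$.

*Proof.* Let $\varphi=\forall\mathbf x\exists\mathbf y\forall\mathbf z\,\psi$. As in [2], we express a circuit by truth tables over two variables $w_0,w_1$. In addition, we have to control how often each fact is used.

**Reduction function.** Let $\ell=\lceil\log_2d\rceil$ and fix distinct $\mathbf c_1,\dots,\mathbf c_d\in\{0,1\}^\ell$. We build a circuit of binary NAND gates. Its inputs are $\mathbf x,\mathbf y,\mathbf z$, a further bit $z_0$, and a constant number of bits $\mathbf e$. Each value of $\mathbf e$ encodes a non-surjective map $g_{\mathbf e}:[d]\to[d]$, and every such map has a code. On pairwise distinct output wires, the circuit computes
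$$s=z_0\lor\psi(\mathbf x,\mathbf y,\mathbf z),\qquad
\mathbf r_k=\begin{cases}\mathbf c_k&\text{if }s=1,\\ \mathbf c_{g_{\mathbf e}(k)}&\text{if }s=0,\end{cases}\qquad k\in[d].$$

The Boolean query $Q'$ has variables $w_0,w_1$ and a variable $v_i$ for each $x_i$. The Boolean query $Q$ has the variables $w_0$ and $v_i$, two variables $u,\bar u$ for each wire $u$ (input or gate), and three auxiliary variables $u',u'',u'''$ for each gate $u$. The following table lists the argument tuples of their atoms.

| Relation | in $Q$ | in $Q'$ |
|---|---|---|
| $\mathtt{Zero}$ | $w_0$ | $w_0$ |
| $\mathtt{Neg}_u$, for each wire $u$ | $(u,\bar u),\ (\bar u,u)$ | $(w_0,w_1),\ (w_1,w_0)$ |
| $\mathtt{Gate}_u$, for each gate $u$ with inputs $a,b$ | $(a,b,u),\ (a,\bar b,u'),\ (\bar a,b,u''),\ (\bar a,\bar b,u''')$ | $(w_\alpha,w_\beta,w_{1-\alpha\beta})$ for $\alpha,\beta\in\{0,1\}$ |
| $\mathtt X_i$, for each $x_i$ | $v_i$ | $v_i$ |
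| $\mathtt Y_j$, for each $y_j$ | $y_j$ | none |
| $\mathtt{Link}_i$, for each $x_i$ | $(s,v_i),\ (\bar s,x_i),\ (w_0,\bar x_i)$ | none |
| $\mathtt{Res}$ | $\mathbf r_1,\dots,\mathbf r_d$ | $w_{\mathbf c_1},\dots,w_{\mathbf c_d}$ |

**Correctness.** Call the atoms in the first three rows *table atoms*. Let $\mathit{Tab}$ be the set of facts obtained from the table atoms of $Q'$ by $w_0\mapsto0$ and $w_1\mapsto1$. Call a valuation $V$ for $Q$ *consistent* if it maps all table atoms into $\mathit{Tab}$.

Consistency means that $V(w_0)=0$, the wires carry a computation of the circuit, $V(\bar u)=1-V(u)$ for all wires, and each auxiliary variable is the NAND of the other two entries of its atom. Thus every choice of input bits and of arbitrary values for $\mathbf v$ determines one consistent valuation.

A consistent valuation maps the table atoms *bijectively* onto $\mathit{Tab}$, because the four atoms of a gate receive the four different input pairs. Conversely, a valuation whose support contains $\mathit{Tab}$ is consistent, because $Q$ has exactly $|\mathit{Tab}|$ table atoms.

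Let $M(\mathbf a,\mathbf b)$ be the product of all facts of $\mathit{Tab}$ and of the facts
$$\mathtt X_i(a_i),\quad\mathtt Y_j(b_j),\quad\mathtt{Link}_i(1,a_i),\quad\mathtt{Link}_i(0,0),\quad\mathtt{Link}_i(0,1)$$
for all $i,j$. Let $V$ be consistent with $V(\mathbf v)=\mathbf a$ and $V(\mathbf y)=\mathbf b$. If $V(s)=1$, the $\mathtt{Link}_i$-atoms yield $(1,a_i)$, $(0,V(x_i))$ and $(0,1-V(x_i))$. Hence
$$m_V=M(\mathbf a,\mathbf b)\prod_{k\in[d]}\mathtt{Res}(\mathbf c_k).\tag{5}$$
If $V(s)=0$ and $V(\mathbf x)=\mathbf a$, they yield $(0,a_i)$, $(1,a_i)$ and $(0,1-a_i)$. With $g=g_{V(\mathbf e)}$ we get
$$m_V=M(\mathbf a,\mathbf b)\prod_{k\in[d]}\mathtt{Res}(\mathbf c_{g(k)}).\tag{6}$$
We show that transfer holds if and only if $\varphi$ is true.

*(if)* Let $V'$ be any valuation for $Q'$. By Lemma 3.4(a) and Corollary 4.4, it suffices to find a minimal $V$ whose support contains that of $V'$.

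*Case 1: $V'(w_0)=V'(w_1)=c$.* Let $V$ agree with $V'$ on $\mathbf v$ and map all other variables to $c$. Its support contains that of $V'$. Each $v_i$ is determined by the single $\mathtt X_i$-fact. Every other variable occurs in a table atom, and the facts for those relations contain only $c$. So no other valuation has its support inside that of $V$.

*Case 2: $V'(w_0)\ne V'(w_1)$.* After renaming, $V'(w_0)=0$ and $V'(w_1)=1$. Let $\mathbf a=V'(\mathbf v)$. If $\mathbf a$ is a bit string, choose $\mathbf b$ with $\forall\mathbf z\,\psi(\mathbf a,\mathbf b,\mathbf z)$. Otherwise, choose any bit string $\mathbf b$. Let $V$ be consistent with $V(\mathbf v)=\mathbf a$, $V(\mathbf y)=\mathbf b$ and $V(z_0)=1$. By (5), its support $J$ contains that of $V'$.

Let $W$ have its support inside $J$. Then $W$ is consistent, $W(\mathbf v)=\mathbf a$ and $W(\mathbf y)=\mathbf b$. Suppose $W(s)=0$. Then $\mathtt{Link}_i(1,W(x_i))\in J$ for every $i$, so $W(\mathbf x)=\mathbf a$. Thus $\mathbf a$ is a bit string and $\psi(\mathbf a,\mathbf b,W(\mathbf z))$ is false, contrary to the choice of $\mathbf b$. Hence $W(s)=1$, and $W$ has support $J$ by (5). So $V$ is minimal.

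*(only-if)* Let $\varphi$ be false, and choose $\mathbf a$ with $\forall\mathbf y\exists\mathbf z\,\neg\psi(\mathbf a,\mathbf y,\mathbf z)$. Let $V'$ map $(w_0,w_1,\mathbf v)$ to $(0,1,\mathbf a)$, and let $J'$ be its support. The $\mathtt{Zero}$-, $\mathtt{Neg}$- and $\mathtt X$-atoms allow no other valuation inside $J'$. So $V'$ is minimal and $J'$ is required.

Let $V$ be any valuation for $Q$ whose support contains $J'$. Then $V$ is consistent and $V(\mathbf v)=\mathbf a$. As $V$ yields $d$ different $\mathtt{Res}$-facts, $V(s)=1$, so (5) holds with $\mathbf b=V(\mathbf y)$.

For each non-surjective $g$, let $W_g$ be a consistent valuation that maps both $\mathbf v$ and $\mathbf x$ to $\mathbf a$, maps $\mathbf y$ to $\mathbf b$, $\mathbf z$ to values falsifying $\psi$, $z_0$ to $0$, and $\mathbf e$ to a code of $g$. Its monomial is given by (6), so $W_g<V$. Multiplying $(A_d)$ by $M(\mathbf a,\mathbf b)$ gives
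$$m_V\preceq\sum_gm_{W_g}\preceq\sum_{W<V}m_W.$$
Since $V$ was arbitrary, Lemma 3.4(c) shows that no required support of $Q$ contains $J'$. Transfer fails by Corollary 4.4. ∎

### Lower bounds for non-idempotent semirings

We first show that CQs can express succinctly described placement problems. Let $\chi$ be a 3-CNF formula, and let $\Delta$ be a set of atoms over $w_0,w_1$ and the variables of $\chi$. We extend truth assignments by $w_0\mapsto0$ and $w_1\mapsto1$, and define
$$\mathcal F(\chi,\Delta)=\{\beta(\Delta)\mid\beta\models\chi\}.$$
This is a family of sets of facts over $\{0,1\}$ and the relations of $\Delta$.

**Lemma B.6.** Let $Z$ be a set of such facts that contains a member of $\mathcal F=\mathcal F(\chi,\Delta)$. From $\chi,\Delta,Z$ one can compute in polynomial time full CQs $Q,Q'$ such that, over every non-idempotent $K$, transfer holds if and only if $Z$ is forced for $\mathcal F$. Apart from the relations of $\Delta$, their bodies use only relations of arity at most three.

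*Proof.* **Reduction function.** Let the $j$-th clause have the variables $\mathbf u_j=(u_{j1},u_{j2},u_{j3})$. Let $\mathbf b_j\in\{0,1\}^3$ have $0$ at the positions of positive literals and $1$ at those of negative literals. The clause is false exactly if $\mathbf u_j$ takes the value $\mathbf b_j$.

The *control atoms* use fresh relation names. They are $\mathtt{Zero}(w_0)$, $\mathtt{One}(w_1)$ and, for each $j$:

* $\mathtt{Sat}_j(w_0,w_0)$ and $\mathtt{Sat}_j(w_1,w_1)$;
* $\mathtt{Sat}_j(u,w_0)$ for each positive literal $u$ of the clause, and $\mathtt{Sat}_j(w_1,u)$ for each negative literal $\neg u$;
* $\mathtt{Fail}_j(\mathbf u_j)$, and $\mathtt{Fail}_j(w_{\mathbf b})$ for the seven triples $\mathbf b\ne\mathbf b_j$.

The body of $Q$ consists of the control atoms and $\Delta$.

Consider valuations into $\{0,1\}$. Call one *normal* if it maps $w_0$ to $0$ and $w_1$ to $1$, and *good* if it is normal and satisfies $\chi$. For clause $j$, a normal valuation yields $\mathtt{Sat}_j(0,0)$, $\mathtt{Sat}_j(1,1)$, the seven facts $\mathtt{Fail}_j(\mathbf b)$ with $\mathbf b\neq\mathbf b_j$, and exactly one further fact. That fact is $\mathtt{Sat}_j(1,0)$ if the clause is true, and $\mathtt{Fail}_j(\mathbf b_j)$ if it is false.

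All good valuations therefore yield the same, explicitly known, set $G$ of control facts. Their supports are the sets $G\cup S$ with $S\in\mathcal F$. The body of $Q'$ is $G\cup Z$, with $0,1$ read as variables.

**Correctness.** Let $\mathcal S$ be the family of supports of $Q$ over $\{0,1\}$. The set $G\cup Z$ contains the support of a good valuation. By Lemmas 3.4(b) and 4.5, it remains to show that $G\cup Z$ is forced for $\mathcal S$ if and only if $Z$ is forced for $\mathcal F$.

*(if)* Given a placement for $\mathcal S$, keep the blocks that contain $G$ and restrict them to the relations of $\Delta$. This is a placement for $\mathcal F$. One of its blocks contains $Z$, and the corresponding original block contains $G\cup Z$.

*(only-if)* The *signature* of a valuation consists of its values on $w_0,w_1$ and, if it is normal, the set of clauses it satisfies. Let $U_\sigma$ be the union of the supports of all valuations with signature $\sigma$.

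Any valuation $W$ with support inside $U_\sigma$ has signature $\sigma$. Indeed, the $\mathtt{Zero}$- and $\mathtt{One}$-facts determine $W(w_0)$ and $W(w_1)$. In the normal case, $U_\sigma$ contains exactly one of $\mathtt{Sat}_j(1,0)$ and $\mathtt{Fail}_j(\mathbf b_j)$, which determines the truth value of clause $j$ under $W$.

Now suppose some placement for $\mathcal F$ has no block containing $Z$. Replace each block $N$ by $G\cup N$, and add a block $U_\sigma$ for each signature $\sigma$ of a valuation that is not good. The support of a good valuation lies in exactly one block $G\cup N$ and in no added block. The support of any other valuation contains a control fact outside $G$, so it lies only in its own $U_\sigma$. We thus have a placement for $\mathcal S$.

No block $G\cup N$ contains $G\cup Z$. No added block does either, since $G\cup Z$ contains the support of a good valuation. ∎

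**Proposition B.7.** For non-idempotent $K$, PC-TRANS($K$) is EXPTIME-hard, even for full CQs.

*Proof.* **Reduction function.** Fix an alternating polynomial-space machine in which each non-halting configuration has two successors, and consider an input word. A *rule* is a triple $t=(a,b,c)$ of configurations in which either $c$ is universal with successors $a,b$, or $c$ is existential and $a=b$ is one of its successors.

Let $\mathit{Acc}$ be the least set that contains the accepting halting configurations and contains $c$ whenever it contains $a$ and $b$ for a rule $(a,b,c)$. The word is accepted exactly if the initial configuration $c_0$ is in $\mathit{Acc}$.

Encode the configurations, the rules, and one extra symbol $o$ as distinct bit strings of a common polynomial length. We identify each string $\mathbf b$ with the fact $L(\mathbf b)$. Let $\mathcal F$ consist of

* $\{o\}$, and $\{o,c\}$ for each accepting halting configuration $c$;
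* $\{o,t\}$, $\{t,a,b\}$ and $\{t,a,b,c\}$ for each rule $t=(a,b,c)$.

Each member has at most four elements, and membership can be tested in polynomial time. So we can compute $\chi$ with $\mathcal F=\mathcal F(\chi,\Delta)$ for $\Delta=\{L(\mathbf y_1),\dots,L(\mathbf y_4)\}$. We apply Lemma B.6 with $Z=\{o,c_0\}$.

**Correctness.** We show that $Z$ is forced if and only if $c_0\in\mathit{Acc}$. Let $N$ consist of $o$, all rules, and all configurations in $\mathit{Acc}$.

*(if)* Merging along $\{o\}$ derives the set of $o$, all rules and all accepting halting configurations. Suppose a derivable superset $F$ of this set contains $a$ and $b$ for a rule $t=(a,b,c)$. Then $F$ shares $\{t,a,b\}$ with $\{t,a,b,c\}$, so $F\cup\{c\}$ is derivable. Hence $N$ is derivable, and it contains $Z$.

*(only-if)* Take as blocks $N$ and the sets $\{t,a,b,c\}$ for those rules $t=(a,b,c)$ with $\{a,b\}\not\subseteq\mathit{Acc}$. The members of $\mathcal F$ containing $o$ lie only in $N$. The other two members for a rule $t$ lie only in $N$ if $a,b\in\mathit{Acc}$, and only in the block of $t$ otherwise. So this is a placement. If $c_0\notin\mathit{Acc}$, none of its blocks contains $Z$. ∎

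**Proposition B.8.** For non-idempotent $K$, PC-TRANS($K$) is PSPACE-hard, even for full CQs of arity at most three.

*Proof.* **Reduction function.** Let $\varphi$ be a prenex quantified Boolean formula with variables $x_1,\dots,x_n$, quantified in this order, and matrix $\psi$. Let $\Lambda$ consist of the pairs $(i,b)\in[n]\times\{0,1\}$ and of *tags* $t_0,\dots,t_n$. For a bit string $a$ of length at most $n$, define
$$\mathit{lit}(a)=\{(j,a_j)\mid j\le|a|\},\qquad\mathit{Free}_i=\{(j,b)\mid i<j\le n,\ b\in\{0,1\}\},$$
$$\mathit{Cube}(a)=\mathit{lit}(a)\cup\mathit{Free}_{|a|}\cup\{t_0,\dots,t_n\}.$$
Let $\mathcal G$ consist of

* $\mathit{Cube}(a)$, for each $a\in\{0,1\}^n$ satisfying $\psi$;
* $M_a=\mathit{lit}(a)\cup\mathit{Free}_i\cup\{t_i\}$, for each $i\in[n]$ and $a\in\{0,1\}^{i-1}$;
* $E_a=M_a\cup\{(i,0),(i,1)\}$, for each such $i$ and $a$ with $x_i$ existential.

Membership in $\mathcal G$ can be tested in polynomial time, since the tags and pairs determine the only candidate for $a$. Let $\chi$ express that $(u_\lambda)_{\lambda\in\Lambda}$ is the characteristic vector of a member of $\mathcal G$. Let
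$$\Delta=\{L_\lambda(w_0),L_\lambda(u_\lambda)\mid\lambda\in\Lambda\},\qquad Z=\{L_\lambda(0),L_\lambda(1)\mid\lambda\in\Lambda\}.$$
We apply Lemma B.6. All relations of $\Delta$ are unary, so the arity is at most three.

**Correctness.** If we identify $\lambda$ with $L_\lambda(1)$, then $\mathcal F(\chi,\Delta)$ arises from $\mathcal G$ by adding all facts $L_\lambda(0)$ to every member. This does not affect the merge rule. By Lemma 4.2, it suffices to show that $\Lambda=\mathit{Cube}(\varepsilon)$ is forced for $\mathcal G$ if and only if $\varphi$ is true. Call $a$ *true* if fixing the first $|a|$ variables of $\varphi$ to $a$ leaves a true formula.

*(if)* We show by downward induction on $|a|$ that $\mathit{Cube}(a)$ is derivable for true $a$. For $|a|=n$ it belongs to $\mathcal G$. Let $|a|=i-1<n$, and note that $M_a\subseteq\mathit{Cube}(a0)\cap\mathit{Cube}(a1)$. If $x_i$ is universal, we merge these two cubes. If $x_i$ is existential and $ab$ is true, we merge $\mathit{Cube}(ab)$ with $E_a$. In both cases the merge is along $M_a$ and the result is $\mathit{Cube}(a)$.

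*(only-if)* Let $\varphi$ be false. Call $r$ a *top* string if it is true but has no true proper prefix. Top strings are nonempty, and none is a prefix of another. The definitions give the following, for all $r$:

* if $|a|=n$, then $\mathit{Cube}(a)\subseteq\mathit{Cube}(r)$ exactly if $r$ is a prefix of $a$;
* $E_a\subseteq\mathit{Cube}(r)$ exactly if $r$ is a prefix of $a$;
* $M_a\subseteq\mathit{Cube}(r)$ exactly if $r$ is a prefix of $a$ or $r\in\{a0,a1\}$.

We start with the cubes of the top strings as blocks. A satisfying assignment has exactly one top prefix, so its cube lies in exactly one block. Each $M_a$ lies in at most one block. Otherwise, both $a0$ and $a1$ would be top strings, although their prefix $a$ would then be true. If $E_a$ is defined, neither $a0$ nor $a1$ is a top string, for the same reason. So $E_a$ and $M_a$ lie in the same blocks.

For each $M_a$ not yet covered, we add the block $E_a$ if it is defined, and $M_a$ otherwise. The only tag in this block is $t_{|a|+1}$, and its pairs at positions up to $|a|$ are exactly $\mathit{lit}(a)$. So it contains no member of $\mathcal G$ other than $M_a$ and $E_a$. We obtain a placement in which no block is all of $\Lambda$. ∎

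## C Proofs for Section 5: Acyclic Queries

We prove Theorem 5.1. Recall that over $\mathbb B$ the required supports are those of the minimal valuations.

**Upper bound.** A valuation $V$ with support $J$ is minimal exactly if $V(\mathit{head}_Q)\notin Q(J\setminus\{f\})$ for every $f\in J$. For acyclic $Q$ this is a polynomial-time test. By Corollary 4.4, transfer holds if and only if for every $V'$ there exists either a $W'<V'$ or a minimal $V$ whose support contains that of $V'$. This is a $\Pi_2^P$ condition.

**Reduction function.** Let $\varphi=\forall\mathbf x\exists\mathbf y\,\psi$ with $\psi$ in CNF. We represent a negative literal $\neg u$ by a variable $\bar u$. The queries have the following unary atoms.

| Relation | in $Q$ | in $Q'$ |
|---|---|---|
| $\mathtt{Zero}$ | $w_0$ | $w_0$ |
| $\mathtt X_i$, for each $x_i$ | $v_i$ | $v_i$ |
| $\mathtt N_u$, for each variable $u$ of $\psi$ | $u,\ \bar u$ | $w_0,\ w_1$ |
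| $\mathtt C_j$, for each clause $j$ | $w_0$ and the literals of the clause | $w_1$ |
| $\mathtt A_i$, for each $x_i$ | $v_i,\ e_i$ | $e$ |
| $\mathtt B_i$, for each $x_i$ | $\bar x_i,\ e_i$ | $e$ |

The query $Q'$ is full, so all its valuations are minimal. The head of $Q$ contains all its variables except the $e_i$.

**Correctness.** We show that transfer holds if and only if $\varphi$ is true.

*(if)* Given $V'$, let $V$ agree with it on $w_0$ and $\mathbf v$, and let $V(e_i)=V'(e)$ for all $i$. We define $V$ on the literals in two cases.

* If $V'(w_0)=V'(w_1)$, let $V(u)=V'(w_0)$ and $V(\bar u)=V'(e)$ for all variables $u$ of $\psi$.
* Otherwise, assume $V'(w_0)=0$ and $V'(w_1)=1$. Let $a_i=V'(v_i)$ if this is a bit, and $a_i=0$ if not. Extend $\mathbf x\mapsto\mathbf a$ to an assignment satisfying $\psi$, and let $V$ map each literal to its truth value.

In both cases the support of $V$ contains that of $V'$. Moreover, for each $i$, either $V(\bar x_i)=V'(e)$ or $V(\bar x_i)\ne V(v_i)$. So $V'(e)$ is the only value that occurs in both an $\mathtt A_i$-fact and a $\mathtt B_i$-fact of the support. No $e_i$ can be mapped differently within the support, and $V$ is minimal.

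*(only-if)* Let $\varphi$ be false, and choose $\mathbf a$ such that $\psi(\mathbf a,\mathbf y)$ is unsatisfiable. Let $V'$ map $(w_0,w_1,e,\mathbf v)$ to $(0,1,2,\mathbf a)$, and suppose the support of $V$ contains that of $V'$. Then $V(w_0)=0$ and $V(\mathbf v)=\mathbf a$, and hence $V(e_i)=2$ for all $i$.

By the $\mathtt N$-atoms, $V$ describes a truth assignment. By the $\mathtt C$-atoms, this assignment satisfies $\psi$. Hence $V(x_i)\neq a_i$ for some $i$, that is, $V(\bar x_i)=a_i=V(v_i)$. Mapping $e_i$ to $a_i$ instead preserves the head, removes $\mathtt A_i(2)$ and $\mathtt B_i(2)$, and adds no fact. So $V$ is not minimal, and transfer fails. ∎
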